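# Beyond Low-Rankness for Every Invertible Convolution: Near-Optimal Recovery of Gaussian-Factor Matrices via an Equalized Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified nuclear norm (MNN) penalizes $\|\mathcal D(X)\|_*$ for a convolution $\mathcal D$. When $\mathcal D$ acts on both indices, $\mathcal D(X_0)$ can have low rank while $X_0$ has full rank. We show that such matrices can be recovered from nearly as few entries as low-rank ones. Let $\mathcal D$ be any invertible periodic convolution, with condition number $\kappa$, and let $\mathcal D(X_0)=U\Sigma V^T$ have standard Gaussian $n\times r$ factors. From $\mathcal D$ and $r$ we construct an equalized transformation whose nuclear norm recovers $X_0$ exactly from $rn\log(2\kappa)\,\mathrm{polylog}(n)$ random entries. Any fixed fraction less than one of these entries may carry errors of random sign and arbitrary size. No locality of the filter or smoothness of its response is needed. For filters of bounded width with kernel dimension $O(n)$, the dependence on $\kappa$ disappears and a sign symmetry replaces the Gaussian assumption. Equalization cannot be omitted: for a shifted Laplacian, the plain MNN needs at least order $n^{3/2}\sqrt{r/\log n}$ entries.

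## I. Introduction

The nuclear norm (NN) recovers an incoherent low-rank matrix from incomplete or corrupted entries. These tasks are matrix completion (MC) [1] and Robust PCA [2]. To use local structure as well, Peng, Luo, Cao, Xu and Meng [3] proposed the modified nuclear norm $\|\mathcal D(X)\|_*$, where $\mathcal D$ is a convolution such as a difference, Sobel or Laplacian operator. It extends correlated total variation [4], [5]. Their aim is a single regularizer, free of trade-off parameters, with an exact recovery theory for a broad range of transformations.

The analysis in [3] writes $\mathcal D(X)=AX$ with $A$ of full rank. Then $X_0$ has the same rank as $\mathcal D(X_0)$, so the matrices considered are still low-rank. A convolution on both indices changes this. The identity matrix, for example, has rank one after a suitable diagonal difference. This leads to the following question.

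> Given an arbitrary filter $\mathcal D$, can one nuclear norm recover a matrix with $\operatorname{rank}\mathcal D(X_0)=r$ from about $rn$ entries?

Special cases arise for matrices of low displacement rank [6] and in covariance completion, where the nuclear norm of a Lyapunov residual is minimized [7].

The difficulty is conditioning. The entries of $X_0$ are coefficients of $\mathcal D(X_0)$ in a basis that can be far from orthogonal. Gross [8] treats orthonormal bases, and Tasissa and Lai [9] treat bases obeying a correlation condition. Guarantees for Hankel liftings, such as [10], use the particular lifting. For sparse vectors, the anisotropic bound of [11] grows linearly with the condition number of the covariance, and preconditioning repairs the Lasso for some designs but not for all [12]. We know of no earlier near-linear guarantee for arbitrary filters.

We answer the question positively for random factors. The contributions are as follows.

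**Modeling:** We replace $\mathcal D$ by an equalized transformation $\mathcal E$, made of rescaled frequency blocks of $\mathcal D(X)$. The regularizer is still one MNN, and its weights are explicit.

**Theory:** For every invertible periodic convolution and Gaussian factors, we prove exact recovery with missing entries and random-sign errors together. The sample size is optimal up to $\log(2\kappa)\,\mathrm{polylog}(n)$. We also prove that the plain MNN can need polynomially more entries.

**Operator:** For filters of bounded width, a second construction allows singular filters, at a cost proportional to the kernel dimension. It needs only a sign symmetry of $X_0$.

## II. Equalized Modified Nuclear Norm

Matrices have size $n_1\times n_2$. Put $n=\max(n_1,n_2)\ge2$, $N=n_1n_2$ and $L=\log_2(2n)$, and let $1\le r\le\min(n_1,n_2)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is spectral, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants.

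### A. Motivations

Fix unitary matrices $F_1,F_2$ whose sets of rows are closed under complex conjugation, and write $\widehat X=F_1XF_2^*$. A **filter** with response $\sigma$ is a linear map with

$$\widehat{\mathcal D(X)}=\sigma\circ\widehat X .$$

Set $\mu=N\|F_1\|_\infty^2\|F_2\|_\infty^2$. For an invertible filter, set $\kappa=\max|\sigma_{ab}|/\min|\sigma_{ab}|$. Every convolution on a product of two finite abelian groups is a filter with $\mu=1$. In particular, the row index may be a pixel of a two-dimensional image.

Every submatrix of $\widehat{\mathcal D(X_0)}$ has rank at most $r$. On a rectangle where $|\sigma|$ is nearly constant, rescaling therefore gives a low-rank block that is well conditioned with respect to $X_0$.

A general response has no large rectangles of this kind. We instead use rectangles spanned by expander graphs inside the level sets of $|\sigma|$. Such a rectangle may contain responses of very different sizes. This does no harm, because its dual certificate will be supported on the edges of the expander.

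### B. Theoretical Guarantees

#### 1) Models

Both constructions choose disjoint sets $G_j\subset I_j\times J_j$ of frequency pairs and positive diagonal matrices $R_j,R_j'$. They define the block-diagonal matrix

$$\mathcal E(X)=\bigoplus_{j\ge1} R_j\,(\sigma\circ\widehat X)_{I_j\times J_j}\,R_j'. \tag{1}$$

Let $G_0$ be the set of pairs lying in no $G_j$.

Put $\gamma=1/(18L^2)$. A bipartite graph with degrees $d_a,d_b$ has a normalized adjacency matrix, with entry $(d_ad_b)^{-1/2}$ on each edge. Call the graph a **$\theta$-expander** if all degrees are at least $\theta$ and the second singular value of this matrix is at most $1-\gamma$.

Divide the rows of each $F_i$ into three **groups**: the real rows, one member of each conjugate pair, and the remaining members.

**Construction I (invertible filters).** Let $d=rL^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

1. Sort the pairs $(a,b)$ by $\lfloor\log_2(|\sigma_{ab}|/\min|\sigma|)\rfloor$ and by the groups of $a$ and $b$. This gives at most $9\log_2(2\kappa)$ bipartite graphs.
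2. In each graph, let $e$ be the current number of edges and put $\theta=e/(2nL)$. While $\theta\ge d$, find a $\theta$-expander $G_j$ by Lemma 1, record $\theta_j=\theta$, and delete its edges.
3. Let $I_j,J_j$ be the vertex sets of $G_j$. Using degrees in $G_j$, set

$$R_j(a)=\frac{2\sqrt{d_a}}{\gamma\sqrt{\theta_j}\,\min_{G_j}|\sigma|},\qquad R_j'(b)=\sqrt{d_b}.$$

A filter has **width at most $k$** if $|\sigma_{ab}|=|\phi_a(e^{2\pi ib/n_2})|$ for polynomials $\phi_a$ of degree at most $k$, where $0\le b<n_2$. The dependence on $a$ is unrestricted.

**Construction II (filters of width at most $k$).** Call a dyadic interval $J$ of column frequencies *good* for row $a$ if $|\sigma_{ab}|$ is nonzero and varies by a factor at most two over $b\in J$. Let $I_J$ be the set of rows for which $J$ is a maximal good interval. Whenever $I_J$ is nonempty, take

$$G_J=I_J\times J,\qquad R_J(a)=\frac{\sqrt{|I_J|+|J|}}{\min_{b\in J}|\sigma_{ab}|},\qquad R_J'=I.$$

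We observe $M=X_0+S_0$ on a set $\Omega$ and minimize, over complex matrices,

$$\mathcal J(X)=\|\mathcal E(X)\|_*+\lambda\|\mathcal P_\Omega(M-X)\|_1 . \tag{2}$$

Without errors, we may instead solve

$$\min_X\|\mathcal E(X)\|_*\quad\text{subject to}\quad \mathcal P_\Omega X=\mathcal P_\Omega M. \tag{3}$$

#### 2) Assumptions

**Assumption 1 (Observations).** Independently of $X_0$ and of the other entries, each entry is observed correctly with probability $p(1-\rho)$, observed with an error with probability $p\rho$, and otherwise missing. Here $0\le\rho<1$. The errors have independent uniform signs and arbitrary magnitudes.

**Assumption 2 (Gaussian factors).** $\mathcal D(X_0)=U\Sigma V^T$, where $U,V$ are independent real standard Gaussian matrices with $r$ columns, and $\Sigma$ is any fixed positive diagonal matrix.

**Assumption 3 (Sign symmetry).** Almost surely $\operatorname{rank}\mathcal D(X_0)\le r$. The law of $\widehat X_0$ is unchanged when its rows and columns are multiplied by signs, with conjugate frequencies receiving equal signs.

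For an invertible filter, Assumption 2 implies Assumption 3, because these sign changes act on $U,V$ by real orthogonal matrices. Assumption 3 is much weaker. Any fixed $X$ with $\operatorname{rank}\mathcal D(X)\le r$ satisfies it after random sign changes, however unevenly its energy is spread over frequencies.

#### 3) Main Results

In Theorems 1 and 2, take $\lambda=c_0/\sqrt{pL}$, where $c_0$ is a sufficiently small absolute constant.

**Theorem 1 (Every invertible filter).** *Let $\mathcal D$ be an invertible filter, let $\mathcal E$ come from Construction I, and suppose Assumptions 1 and 2 hold. If*

$$p(1-\rho)^2N\ \ge\ \mu\,rn\,\log_2(2\kappa)\,L^{C}, \tag{4}$$

*then with probability at least $1-n^{-10}$, $X_0$ is the unique minimizer of (2). If $\rho=0$, it is also the unique solution of (3).*

The matrices with $\operatorname{rank}\mathcal D(X)=r$ form a manifold of dimension $r(n_1+n_2-r)\ge rn$. Thus (4) is optimal up to its logarithmic factors when $\mu$ and $\rho$ are fixed. It does not involve $\Sigma$. Robust PCA is the case $p=1$.

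**Theorem 2 (Filters of bounded width).** *Let $\mathcal D$ have width at most $k$, where $k\ge1$. Let $\mathcal E$ come from Construction II, and suppose Assumptions 1 and 3 hold. The conclusion of Theorem 1 holds if*

$$p(1-\rho)^2N\ \ge\ C\mu L^3\bigl(rnk\log(2k)\,L+\dim\ker\mathcal D\bigr). \tag{5}$$

**Theorem 3 (Failure without equalization).** *Let $n_1=n_2=n$ be sufficiently large. Let $\mathcal D$ be the periodic five-point Laplacian plus $n^{-2}$ times the identity, so that*

$$\sigma_{ab}=4-2\cos(2\pi a/n)-2\cos(2\pi b/n)+n^{-2}.$$

*Suppose Assumptions 1 and 2 hold with $\rho=0$, and $pn^2\le c\,n^{3/2}\sqrt{r/\log n}$. With probability at least $0.9$, some $X$ satisfies $\mathcal P_\Omega X=\mathcal P_\Omega X_0$ and $\|\mathcal D(X)\|_*<\|\mathcal D(X_0)\|_*$.*

For this same filter and signal, Theorem 2 needs only $O(rn\log^4n)$ entries. The rate $rn^{5/4}\,\mathrm{polylog}(n)$ stated in [3] for one-sided transformations therefore does not extend to the plain MNN with two-sided filters.

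**Remark 1 (Origins of the tools).** Sorting edges by weight and decomposing into expanders comes from spectral sparsification [13]. Degree weights appear in the weighted trace norm [14]. Construction II resembles the dyadic partitions of fast Toeplitz solvers [15] and the block nuclear norms of [16]. We also use golfing [8], random signs to spread a vector [17], and least-squares certificates for errors [2]. Dense error correction for the ordinary NN is due to [18], [19].

Earlier work on exact completion from a fixed graph assumes Ramanujan-type expansion [20], [21], or good connectivity and similar degrees [22]. Our graphs have a small spectral gap and arbitrary degree imbalance. Lemma 3 handles them for Gaussian factors.

### C. Optimization

Construction I uses polynomially many eigenvector computations. By Lemma 1, its output $\mathcal E(X)$ has $O(nL^2\log(2\kappa))$ rows and columns. Hence (2) and (3) are semidefinite programs of polynomial size. The minimum of (2) is also sharp.

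**Corollary 1.** *Under the hypotheses of Theorem 1 or 2, with the same probability, every $X$ satisfies*

$$\mathcal J(X)-\mathcal J(X_0)\ge c\sqrt{p(1-\rho)/L}\;\|X-X_0\|_F. \tag{6}$$

*If an arbitrary perturbation $Q$ is added to $M$, every minimizer of (2) is within Frobenius distance $C\|\mathcal P_\Omega Q\|_1/(p\sqrt{1-\rho})$ of $X_0$.*

Neither bound involves $\kappa$.

### D. Examples of Transformation Operators

**Image stencils.** Difference, Sobel and Laplacian stencils, applied periodically to the matrix as an image, have width at most two and kernel dimension $O(n)$. Theorem 2 applies.

**Displacement operators.** Let $Z_+$ and $Z_-$ be the cyclic and negacyclic shifts. The map $X\mapsto Z_+X-XZ_-$ is a filter of width one, diagonalized by the ordinary and half-shifted Fourier matrices. It sends the identity to a matrix of rank one, and every Toeplitz matrix to one of rank at most two.

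**General blurs.** If $X_0=\mathcal K(U\Sigma V^T)$ for a known invertible periodic convolution $\mathcal K$, apply Theorem 1 with $\mathcal D=\mathcal K^{-1}$. Neither map needs a short stencil.

## III. Conclusion

For Gaussian factors, low rank after any invertible periodic convolution is almost as useful as low rank itself, and one explicit MNN exploits it. The gain concerns two-sided filters, since an invertible one-sided filter preserves rank. We have not optimized the exponent in (4). It remains open whether $\log\kappa$ can be removed for all filters, and whether Theorem 1 extends to arbitrary linear maps.

## Appendix A. Verification of the Constructions

**Lemma 1.** *Step 2 of Construction I can always be performed. In each graph from Step 1, fewer than $2nLd$ edges remain, and*

$$\sum_j(|I_j|+|J_j|)\le2\sum_j|G_j|/\theta_j\le8nL^2 .$$

*Proof.* Call a vertex set $S$ dense if $|S|\ge2$ and it spans at least $\theta|S|\log_2|S|$ edges. The whole vertex set is dense.

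Suppose a dense set is split into nonempty sets $A,B$, neither dense, with $|A|\le|B|$. Then

$$e(A,B)\ge\theta|A|\log_2(|S|/|A|)\ge\theta|A|.$$

Consequently $\operatorname{vol}(A)\le2\theta|A|L+e(A,B)\le3L\,e(A,B)$.

If a vertex has degree less than $\theta$, deleting it therefore leaves a dense set. Otherwise, if the second singular value exceeds $1-\gamma$, Cheeger's sweep [23] finds a cut of conductance less than $\sqrt{2\gamma}=1/(3L)$. One side of this cut is dense. Passing repeatedly to a smaller dense set ends at a $\theta$-expander.

Let $e_j$ be the number of edges just before $G_j$ is deleted. Then

$$\sum_j|G_j|/\theta_j=2nL\sum_j|G_j|/e_j\le2nL(1+\ln N)\le4nL^2.$$

The other claims follow from the minimum degree and the stopping rule. ∎

**Lemma 2.** *In Construction II, $|G_0|=\dim\ker\mathcal D$ and $\sum_J(|I_J|+|J|)\le Cnk\log(2k)L$.*

*Proof.* The maximal good intervals partition the nonzero responses in each row. This gives the first claim.

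Fix a row with $\phi_a\ne0$ and a dyadic scale. The intervals at this scale lie in consecutive arcs of equal length. For a root $z$ of $\phi_a$, the oscillation of $\ln|w-z|$ on an arc is at most its length divided by its distance from $z$. Truncate these oscillations at one. The $i$-th largest is then at most $C/i$.

On an interval that is not good, the truncated oscillations of the roots sum to at least $\ln2$. Terms below $1/(4k)$ contribute at most $1/4$. The other terms, summed over all roots and arcs, total at most $Ck\log(2k)$. So only $Ck\log(2k)$ intervals per scale are not good.

A maximal good interval is the whole row or a child of such an interval. There are at most $L+1$ scales, and the intervals at each scale have total length $n_2$. ∎

## Appendix B. Proof of Theorems 1 and 2

### A. Mathematical Prerequisites

We write *whp* for failure probability at most $(2n)^{-A}$, where the absolute constant $A$ can be made as large as needed by adjusting other constants. We use only polynomially many such events. The notation $\widetilde O(x)$ means a quantity of norm at most $L^Cx$, with $C$ independent of $C_0$.

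For independent centered random matrices $X_i$ of polynomial size, let

$$v=\max\Bigl(\bigl\|\textstyle\sum\mathbb EX_iX_i^*\bigr\|,\bigl\|\sum\mathbb EX_i^*X_i\bigr\|\Bigr).$$

We use three standard facts.

- If $\|X_i\|\le R$, then whp $\|\sum X_i\|\le C(\sqrt{vL}+RL)$. This is matrix Bernstein [24, Thm. 1.6].
- If the $X_i$ are fixed matrices times independent uniform signs, then whp $\|\sum X_i\|\le C\sqrt{vL}$ [24, Thm. 1.5].
- A Hilbert-space-valued polynomial $f$ of degree two in independent uniform signs satisfies $\|f\|_{L^s}\le(s-1)\|f\|_{L^2}$ for $s\ge2$. This follows from [25, Thm. 9.21] and Minkowski's inequality. Hence whp $\|f\|\le CL\|f\|_{L^2}$.

For a matrix $Z$, let $\operatorname{sgn}Z$ be its polar factor and $T$ its tangent space. Thus $T^\perp=\{W:Z^*W=0,\ WZ^*=0\}$. The subgradients of the NN at $Z$ are the matrices $\operatorname{sgn}Z+W$ with $W\in T^\perp$ and $\|W\|\le1$.

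The next lemma is proved in Appendix C.

**Lemma 3.** *Let $G\subset I\times J$ be a $d$-expander, with $|I|,|J|\le n$, $d=rL^{C_0}$, and degree matrices $D_1,D_2$. Let $U,V$ be independent standard Gaussian matrices with $r$ columns, each either real or complex. Fix a positive diagonal $\Sigma$, and put $Z=D_1^{1/2}U\Sigma V^*D_2^{1/2}$. Whp there is $y$ supported on $G$ such that $Y=D_1^{-1/2}yD_2^{-1/2}$ satisfies*

$$\mathcal P_TY=\operatorname{sgn}Z,\qquad\|\mathcal P_{T^\perp}Y\|\le1-\gamma/2,\qquad\|y\|_F^2=\widetilde O(r|G|).$$

### B. Dual Verification

For $(a,b)\in G_j$, put $\tau_{ab}=R_j(a)\sigma_{ab}R_j'(b)$. Let $\eta=\gamma/2$ in Construction I and $\eta=1$ in Construction II. The weights were chosen so that

$$\text{every row sum and column sum of }|\eta\tau_{ab}|^{-2}\text{ over }G_j\text{ is at most }1. \tag{7}$$

Let $Z_j$ be the $j$-th block of $\mathcal E(X_0)$, with tangent space $T_j$. A **block certificate** is a matrix $Y_j$ supported on $G_j$ with

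$$\mathcal P_{T_j}Y_j=\operatorname{sgn}Z_j,\qquad\|\mathcal P_{T_j^\perp}Y_j\|\le1-\eta.$$

Given block certificates, define a matrix $Y$ and a linear map $\mathcal B$ by

$$\widehat Y=\sum_j\bar\tau\circ Y_j,\qquad \mathcal B(W)=\bigoplus_j\bigl(\widehat W/(\eta\bar\tau)\bigr)\big|_{G_j}.$$

Here division is entrywise, and each block is set to zero outside $G_j$.

Let $\mathcal T^\perp$ consist of those $W$ for which $\widehat W$ vanishes on $G_0$ and the $j$-th block of $\mathcal B(W)$ lies in $T_j^\perp$ for every $j$. For such $W$,

$$Y+W=\mathcal E^*\Bigl(\bigoplus_jY_j+\eta\mathcal B(W)\Bigr).$$

Therefore

$$Y+W\text{ is a subgradient of }\|\mathcal E(\cdot)\|_*\text{ at }X_0\text{ if }W\in\mathcal T^\perp,\ \|\mathcal B(W)\|\le1. \tag{8}$$

Let $e_1,\dots,e_N$ be the unit matrices in the original coordinates. Put $B_i=\mathcal B(e_i)$ and

$$v(A)=\max\Bigl(\Bigl\|\sum_{i\in A}B_iB_i^*\Bigr\|,\Bigl\|\sum_{i\in A}B_i^*B_i\Bigr\|\Bigr).$$

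The sums over all $i$ do not depend on the orthonormal basis. Evaluating them in the frequency basis and using (7) gives $v([N])\le1$.

If a linear map $K$ takes values supported on $A$, then

$$\Bigl\|\sum_i\mathcal B(Ke_i)\mathcal B(Ke_i)^*\Bigr\|\le\|K\|^2v(A), \tag{9}$$

and the same holds with the factors reversed. Indeed, the block row $[\mathcal B(Ke_i)]_i$ equals $[B_i]_{i\in A}(K\otimes I)$. In particular, $\|\mathcal B(W)\|^2\le v(A)\|W\|_F^2$ for $W$ supported on $A$.

**Lemma 4.** *Under Assumption 3, suppose that whp there are block certificates with $n+\dim\mathcal T+\|Y\|_F^2\le\chi$. Then whp they can be chosen so that*

$$\max_i\bigl\{\|\mathcal P_{\mathcal T}e_i\|_F^2,\ |\langle Y,e_i\rangle|^2,\ \|B_i\|^2\bigr\}\le\nu:=C\mu L^2\chi/N. \tag{10}$$

*Proof.* Every entry of $\widehat{e_i}$ has squared modulus at most $\mu/N$. By (7), each block of $B_i$ has squared Frobenius norm at most $\mu n/N$.

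Fix $X_0$ and its certificates, and apply a uniformly random sign change $\mathcal S$ of the kind in Assumption 3. Sign changes commute with the weights and preserve supports. Thus $\mathcal S\mathcal T$ and $\mathcal SY$ arise from block certificates for $\mathcal SX_0$.

For a fixed linear map $K$, split $K\mathcal Se_i$ according to the nine pairs of frequency groups. Each part is bilinear in independent signs and has second moment at most $\mu\|K\|_F^2/N$. So whp

$$\|K\mathcal Se_i\|^2\le C\mu L^2\|K\|_F^2/N.$$

Apply this to $K=\mathcal P_{\mathcal T}$ and $K=\langle Y,\cdot\rangle$. Since $\mathcal SX_0$ has the law of $X_0$, the lemma follows. ∎

### C. Construction of the Dual Variable

**Lemma 5.** *Fix $X_0$ with block certificates satisfying (10). Under Assumption 1, if $p(1-\rho)^2\ge C_1\nu L$ for a sufficiently large $C_1$, then whp (6) holds for all $X$.*

*Proof.* Write the set of correct observations as $\Gamma=\Gamma_1\cup\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent Bernoulli sets of rate $q$. Then

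$$p(1-\rho)/2\le q\le p,\qquad q^2\ge C_1\nu Lp/4,\qquad q\ge C_1\nu L/4 .$$

By Bernstein's inequality, whp

$$\mathcal P_{\mathcal T}\mathcal P_{\Gamma_2}\mathcal P_{\mathcal T}\succeq\tfrac q2\mathcal P_{\mathcal T},\quad\|\mathcal P_\Omega\mathcal P_{\mathcal T}\|^2\le2p,\quad v(\Gamma_2)\le2q,\quad v(\Omega)\le2p. \tag{11}$$

Define

$$\mathcal G=\mathcal P_{\Gamma_2}\mathcal P_{\mathcal T}(\mathcal P_{\mathcal T}\mathcal P_{\Gamma_2}\mathcal P_{\mathcal T})^{-1}\mathcal P_{\mathcal T},$$

with the inverse taken on $\mathcal T$. Then $\mathcal P_{\mathcal T}\mathcal G=\mathcal P_{\mathcal T}$, and

$$\|\mathcal G\|^2\le\frac2q,\quad\|\mathcal Ge_i\|_F^2\le\frac{2\nu}q,\quad\|\mathcal G^*e_i\|_F\le\frac{2\sqrt\nu}q,\quad|\langle e_i,\mathcal Ge_{i'}\rangle|\le\frac{2\nu}q.$$

Let $\zeta$ equal $\lambda$ times the sign of the error on corrupted observations, and zero elsewhere. Put

$$\xi=q^{-1}\mathcal P_{\Gamma_1}Y-Y,\qquad W=(\mathcal I-\mathcal G)(\xi+\zeta)\in\mathcal T^\perp .$$

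*Terms containing $\xi$.* Conditionally on $\Gamma_2$, the entries of $\xi$ are independent and centered. They have variance at most $\nu/q$ and modulus at most $\sqrt\nu/q$. By (9), both $\mathcal B(\xi)$ and $\mathcal B(\mathcal G\xi)$ have variance parameter at most $4\nu/q$ and summands of norm at most $2\nu/q$. Each entry of $\mathcal G\xi$ has variance at most $4\nu^2/q^3$ and summands of modulus at most $2\nu^{3/2}/q^2$. Thus whp

$$\|\mathcal B(\xi)\|+\|\mathcal B(\mathcal G\xi)\|\le C\sqrt{\nu L/q},\qquad\|\mathcal G\xi\|_\infty\le\sqrt\nu/q .$$

*Terms containing $\zeta$.* Condition on all the sets and use the random signs. We have $\|\mathcal G\mathcal P_\Omega\|^2\le4p/q$ and $\mathcal G^*e_i\in\mathcal T$. By (9) and (11), whp

$$\|\mathcal B(\zeta)\|+\|\mathcal B(\mathcal G\zeta)\|\le C\lambda\sqrt{pL},\qquad\|\mathcal G\zeta\|_\infty\le C\lambda\sqrt{\nu Lp}/q .$$

Choose $c_0$ small and then $C_1$ large. This gives $\|\mathcal B(W)\|\le1/2$. Moreover,

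$$Y+W-\zeta=q^{-1}\mathcal P_{\Gamma_1}Y-\mathcal G(\xi+\zeta)$$

is supported on $\Gamma$, with entries of modulus at most $\lambda/2$.

By (8), $Y+W+W'$ is a subgradient for every $W'\in\mathcal T^\perp$ with $\|W'\|_F\le1/2$. Optimizing over $W'$ gives, for all $H$,

$$\mathcal J(X_0+H)-\mathcal J(X_0)\ge\tfrac12\|\mathcal P_{\mathcal T^\perp}H\|_F+\tfrac\lambda2\|\mathcal P_\Gamma H\|_1 .$$

The first bound in (11) implies

$$\|H\|_F\le3q^{-1/2}\bigl(\|\mathcal P_{\mathcal T^\perp}H\|_F+\|\mathcal P_\Gamma H\|_1\bigr).$$

Since $\min(1,\lambda)\ge c_0/\sqrt L$, we obtain (6). ∎

### D. Completion of the Proofs

In both constructions,

$$\dim\mathcal T\le|G_0|+r\sum_j(|I_j|+|J_j|).$$

For Theorem 1, we have $\widehat{\mathcal D(X_0)}=(F_1U)\Sigma(F_2V)^*$. Within one frequency group, the rows of $F_1U$ are independent standard Gaussian vectors, all real or all complex. The same holds for $F_2V$. Lemma 3 therefore supplies block certificates with

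$$\|\tau\circ Y_j\|_F^2=\widetilde O(r|G_j|/\theta_j).$$

By Lemma 1, we may take $\chi=\widetilde O(rn\log_2(2\kappa))$.

For Theorem 2, each $G_j$ is a full rectangle, so $Y_j=\operatorname{sgn}Z_j$ is a block certificate. It satisfies $\|\tau\circ Y_j\|_F^2\le4r(|I_j|+|J_j|)$. By Lemma 2, we may take $\chi=Crnk\log(2k)L+\dim\ker\mathcal D$.

Lemmas 4 and 5 now give (6), and hence uniqueness in (2). When $\rho=0$, the two objectives agree on the feasible set of (3), so uniqueness holds there too. Adding $Q$ to $M$ changes $\mathcal J$ everywhere by at most $\lambda\|\mathcal P_\Omega Q\|_1$. This proves the rest of Corollary 1. ∎

## Appendix C. Proof of Lemma 3

The graph is fixed, so golfing cannot use fresh samples. We use fresh rows of $U$ and $V$ instead.

### A. Preliminary Estimates

Write $a\sim b$ for adjacency, and let $u_a^*,v_b^*$ be the rows of $U,V$. Put

$$m=|G|,\quad\varepsilon=\sqrt{r/d}=L^{-C_0/2},\quad\widetilde U=D_1^{1/2}U/\sqrt m,\quad\widetilde V=D_2^{1/2}V/\sqrt m.$$

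We choose $C_0$ last, so every $\widetilde O(\varepsilon)$ below is as small an inverse power of $L$ as needed.

Condition on the whp event that all rows have squared norm at most $CrL$. The rows remain independent and rotation invariant. Rescaling $U$ and $V$ by scalars changes neither $T$ nor $\operatorname{sgn}Z$. We may therefore assume

$$\mathbb Eu_au_a^*=I,\qquad\|u_a\|^2=\widetilde O(r),\qquad\mathbb E|x^*u_a|^4\le C\|x\|^4,$$

and likewise for $v_b$.

Bernstein's inequality has two consequences. First, for independent random vectors with $\|x_i\|\le R$, whp

$$\|[x_i]_i\|\le\Bigl\|\sum_i\mathbb Ex_ix_i^*\Bigr\|^{1/2}+CR\sqrt L. \tag{12}$$

Second, for fixed matrices $A_b$ with $r$ rows, whp

$$\Bigl\|\sum_b(v_bv_b^*-I)A_b\Bigr\|=\widetilde O\Bigl(\sqrt r\,\Bigl\|\sum_bA_b^*A_b\Bigr\|^{1/2}+\Bigl(\sum_b\|A_b\|_F^2\Bigr)^{1/2}+r\max_b\|A_b\|\Bigr). \tag{13}$$

The second variance term uses $\mathbb E|x^*v_b|^2\|A_b^*v_b\|^2\le C\|x\|^2\|A_b\|_F^2$.

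For $r\times r$ matrices with $\max\|A_b\|=\widetilde O(1/d)$ and $\sum\|A_b\|=\widetilde O(1)$, the bound (13) is $\widetilde O(\varepsilon)$. For fixed $r\times r$ matrices $K_a$, (12) gives whp

$$\Bigl\|d_b^{-1}\sum_{a\sim b}K_au_au_a^*K_a^*\Bigr\|\le2\max_a\|K_a\|^2 . \tag{14}$$

All these estimates also hold with $U$ and $V$ exchanged.

**A spectral estimate.** Identify $G$ with its indicator matrix, and put

$$A_{ab}=\frac{G_{ab}}{\sqrt{d_ad_b}}-\frac{\sqrt{d_ad_b}}m .$$

This is the normalized adjacency matrix with its top singular component removed. Hence $\|A\|\le1-\gamma$, and its rows and columns have squared norm at most $1/d$. Also $|A_{ab}|\le1/d$, since $m\ge d\max(d_a,d_b)$. We claim that whp

$$\|A\circ UV^*\|\le1-\gamma+\widetilde O(\varepsilon). \tag{15}$$

Let $\Phi$ have columns $A_{\cdot b}\otimes v_b$, and let $\Phi_a$ be its $a$-th block of $r$ rows. By (12), whp $\|\Phi\|\le1-\gamma+\widetilde O(\varepsilon)$ and $\|\Phi_a\|=\widetilde O(d^{-1/2})$. Given $V$, the rows $u_a^*\Phi_a$ of $A\circ UV^*$ are independent, and their second moments sum to $\Phi^*\Phi$. Another application of (12) proves (15). This argument uses only independence, isotropy and the bound on row norms.

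**Vertex classes.** Let $h=8\lceil L\rceil$, so that $2^{-h/2}\le(2n)^{-4}$. Label the vertices independently and uniformly from $[h]$, producing classes $I_t,J_t$. Let $d_{a,t}$ count the neighbors of $a$ in $J_t$, and define $d_{b,t}$ similarly. Whp

$$d_{a,t}=(1+\widetilde O(\varepsilon))d_a/h,\qquad d_{b,t}=(1+\widetilde O(\varepsilon))d_b/h.$$

Apply the proof of (15) to the scalars $\sqrt h\,\mathbf 1_{a\in I_t}$ and $\sqrt h\,\mathbf 1_{b\in J_t}$. It gives $h\|A_{I_t\times J_t}\|\le1-\gamma+\widetilde O(\varepsilon)$. Thus each induced graph $G[I_t,J_t]$ has second normalized singular value at most $1-\gamma/2$. Fix a labeling with these properties.

By (13), whp

$$S_{a,t}:=d_{a,t}^{-1}\sum_{b\sim a,\ b\in J_t}v_bv_b^*=I+\widetilde O(\varepsilon), \tag{16}$$

and similarly on the other side. Averaging these estimates shows that

$$S_t:=\frac1m\sum_{a\in I_t}d_au_au_a^*,\qquad S_t':=\frac1m\sum_{b\in J_t}d_bv_bv_b^*$$

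both equal $I/h+\widetilde O(\varepsilon)$.

### B. Golfing with Fresh Vertices

For any $y\in\mathbb C^{I\times J}$, define its row and column **loads** by

$$\alpha_a^*=d_a^{-1}\sum_by_{ab}v_b^*,\qquad\beta_b=d_b^{-1}\sum_au_ay_{ab}.$$

Define a seminorm $s$ and a norm $w$ by

$$s(y)^2=\max\Bigl\{\max_b\Bigl\|\frac1{d_b}\sum_{a\sim b}\alpha_a\alpha_a^*\Bigr\|,\ \max_a\Bigl\|\frac1{d_a}\sum_{b\sim a}\beta_b\beta_b^*\Bigr\|\Bigr\},$$

$$w(y)=\max\bigl\{\|D_1^{-1/2}yD_2^{-1/2}\|,\ \|y\|_F/\sqrt{rm}\bigr\}.$$

Then $s(y)=0$ exactly when $D_1^{-1/2}yD_2^{-1/2}\in T^\perp$.

For $\mathcal C\subset[h]$, call $y$ **$\mathcal C$-adapted** if it is supported on rows and columns with labels in $\mathcal C$ and depends only on their vectors. It need not be supported on $G$.

**Lemma 6.** *Let $y$ be $\mathcal C$-adapted and let $t\notin\mathcal C$. There is a $(\mathcal C\cup\{t\})$-adapted $y'$, supported on $G$, such that whp*

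$$s(y-y')\le\tfrac12s(y),\qquad w(y')=\widetilde O(s(y)).$$

*Proof.* Call vertices with labels in $\mathcal C$ old, and those with label $t$ fresh. Condition on the old vectors, assuming (16) and its counterpart for their classes. Normalize $s(y)=1$.

For fresh $a$ and $b$, put

$$K_a=\frac1{d_a}\sum_{b'\sim a}\frac{d_{b'}}{d_{b',t}}\beta_{b'}v_{b'}^*,\qquad K_b=\frac1{d_b}\sum_{a'\sim b}\frac{d_{a'}}{d_{a',t}}u_{a'}\alpha_{a'}^*.$$

Only old vertices contribute to these sums. By Cauchy–Schwarz, the matrices have norm $O(h)$. They also satisfy

$$\sum_{a\in I_t}d_aK_a=\sum_{b\in J_t}d_bK_b=U^*yV. \tag{17}$$

*A flow on the fresh graph.* Let $P$ be the lazy random walk on $G[I_t,J_t]$. Put $f(a)=d_aK_a/d_{a,t}$ and $f(b)=-d_bK_b/d_{b,t}$. By (17), $f$ has stationary mean zero. After $i$ steps, the walk is within $\ell_1$ distance $\min\{2,\,2n(1-\gamma/4)^i\}$ of stationarity. Hence $\psi=\frac12\sum_{i\ge0}P^if$ has values of norm $\widetilde O(1)$.

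On fresh edges set $K_{ab}=\psi(a)-\psi(b)$. Since $2(I-P)\psi=f$,

$$\sum_bK_{ab}=d_aK_a,\qquad\sum_aK_{ab}=d_bK_b,\qquad\|K_{ab}\|=\widetilde O(1).$$

These matrices depend only on old vectors.

*The correction.* On edges of $G$, define

$$y'_{ab}=\begin{cases}(d_a/d_{a,t})\,\alpha_a^*v_b,&a\text{ old},\ b\text{ fresh},\\ (d_b/d_{b,t})\,u_a^*\beta_b,&a\text{ fresh},\ b\text{ old},\\ -u_a^*K_{ab}v_b,&a,b\text{ fresh},\end{cases}$$

and set all other entries to zero. We bound the row loads of $y-y'$; the column loads are symmetric.

At an old row, the load is $(I-S_{a,t})\alpha_a$. Fix $b_0$, and let $Q$ have columns $\alpha_a/\sqrt{d_{b_0}}$ for $a\sim b_0$. Then $\|Q\|\le1$ and $\|Q\|_F^2\le r$. The corresponding matrix of new loads is

$$-\sum_{b\in J_t}(v_bv_b^*-I)Q\Lambda_b,\qquad\Lambda_b=\operatorname{diag}(G_{ab}/d_{a,t})_a.$$

Here $\sum_b\Lambda_b=I$ and $\|\Lambda_b\|=\widetilde O(1/d)$. So (13) bounds its norm by $\widetilde O(\varepsilon)$.

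At a fresh row, the load is $\Xi_a^*u_a$, where

$$\Xi_a=d_a^{-1}\sum_bK_{ab}(v_bv_b^*-I).$$

By (13), whp $\|\Xi_a\|=\widetilde O(\varepsilon)$. These matrices are independent of the fresh $u_a$, so (14) applies. Altogether $s(y-y')=\widetilde O(\varepsilon)\le1/2$.

*The size of the correction.* The first and third parts of $y'$ have the form $x_{ab}^*v_b$. The vectors $x_{ab}$ are independent of the fresh $v_b$, and

$$\Bigl\|d_b^{-1}\sum_{a\sim b}x_{ab}x_{ab}^*\Bigr\|=\widetilde O(1).$$

For the first part this follows from $s(y)=1$, and for the third from (14). Their squared Frobenius norms are therefore $\widetilde O(rm)$.

After degree normalization, column $b$ has norm $\widetilde O(\varepsilon)$. Its conditional second moment is at most $\widetilde O(1)\operatorname{diag}(G_{ab}/d_a)_a$. These diagonal matrices sum to at most $I$, so (12) bounds the spectral norm by $\widetilde O(1)$. The second part is symmetric to the first. ∎

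Apply Lemma 6 successively with $h/2$ unused classes. If $y$ is $\mathcal C$-adapted and $|\mathcal C|=h/2$, we obtain whp a matrix $g$ supported on $G$ with

$$s(y-g)\le(2n)^{-4}s(y),\qquad w(g)=\widetilde O(s(y)). \tag{18}$$

We also need a crude exact correction, valid for all $y$ simultaneously. Each unit matrix $e_{ab}$ has $s(e_{ab})\le1$. Let $g_{ab}$ be its correction from (18).

For arbitrary $y$, put $Y=D_1^{-1/2}yD_2^{-1/2}$. Then

$$\|Y\widetilde V\|_F^2=\frac1m\sum_b\sum_{a\sim b}\|\alpha_a\|^2\le r\,s(y)^2,$$

and the same bound holds for $\|\widetilde U^*Y\|_F^2$. Thus $\tilde y=D_1^{1/2}(\mathcal P_TY)D_2^{1/2}$ has the same loads as $y$, and $\|\tilde y\|_1\le3n^3s(y)$. Subtracting $\sum\tilde y_{ab}g_{ab}$ from $y$ at least halves $s(y)$. Iterating, we find that whp every $y$ has a correction $g$ supported on $G$ with

$$s(y-g)=0,\qquad w(g)=\widetilde O(n^3s(y)). \tag{19}$$

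### C. Expansion of the Polar Factor

The matrix $\operatorname{sgn}Z$ depends on every class. We expand it into terms that each leave many classes fresh.

Write $\Sigma=\operatorname{diag}(\varsigma_i)$. For an $r\times r$ matrix $H$, define

$$P_{ij}=\frac{\varsigma_j}{\varsigma_i+\varsigma_j}H_{ij},\qquad P'=H-P.$$

Then $P'\Sigma=\Sigma P$.

The multiplier $\varsigma_j/(\varsigma_i+\varsigma_j)$ is the probability that $x\varsigma_i<x'\varsigma_j$, for independent standard exponential variables $x,x'$. It is therefore an average of staircase patterns. Triangular truncation of matrices of size $2r$ has spectral operator norm $O(\log(2r))$ [26]. Hence $\|P\|,\|P'\|\le K\|H\|$ with $K=CL$, uniformly in $\Sigma$.

Let $S,S'$ be complex matrices within $\delta=1/(100K^2)$ of $I$. The map

$$H\longmapsto S'^{-1}-I-P'P-(I+P')(S^{-1}-I)(I+P)$$

is a contraction of the ball $\|H\|\le20\delta$. Its fixed point is holomorphic in $(S,S')$ and satisfies

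$$(I+P')S^{-1}(I+P)=S'^{-1}.$$

Set $\Theta(S,S')=S^{-1}(I+P)$. Then $\|\Theta\|\le4$ and $\Theta(I,I)=I$.

Now take $S=\widetilde U^*\widetilde U=\sum_tS_t$ and $S'=\widetilde V^*\widetilde V=\sum_tS_t'$. The contraction preserves Hermitian matrices, so $P'=P^*$. It follows that

$$\Theta^*S\Theta=S'^{-1},\qquad\Theta^*S\Sigma=\Sigma(I+P).$$

The last matrix is positive definite, because $\Sigma(I+xP)$ is Hermitian and invertible for $0\le x\le1$. The first identity makes $\widetilde U\Theta\widetilde V^*$ a partial isometry with the row and column spaces of $Z$. The second then gives

$$\operatorname{sgn}Z=\widetilde U\Theta\widetilde V^*. \tag{20}$$

Consider the function

$$z\longmapsto\Theta\Bigl(I+\sum_tz_t(S_t-I/h),\ I+\sum_tz_t(S_t'-I/h)\Bigr).$$

It is holomorphic and bounded by four on a polydisc whose inverse radius is $\widetilde O(\varepsilon)$. Evaluate its Taylor series at $z=(1,\dots,1)$. Cauchy's estimates give

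$$\Theta=I+\sum_{\mathbf k\ne0}\Theta_{\mathbf k},\qquad\sum_{|\mathbf k|=i}\|\Theta_{\mathbf k}\|\le4\varepsilon_1^{\,i},\qquad\varepsilon_1=\widetilde O(\varepsilon)\le\tfrac14. \tag{21}$$

Each coefficient $\Theta_{\mathbf k}$ depends only on the classes in the support of the multi-index $\mathbf k$.

### D. Assembling the Certificate

Put

$$y^0_{ab}=G_{ab}u_a^*v_b,\qquad y^\star_{ab}=\frac{d_ad_b}m\,u_a^*\Theta v_b .$$

After degree normalization, $y^0$ becomes $\widetilde U\widetilde V^*+A\circ UV^*$. By (20), $y^\star$ becomes $\operatorname{sgn}Z$.

On each block $I_{t'}\times J_t$, expand $y^\star-y^0$ using (21).

- The constant term has entries $(d_ad_b/m-G_{ab})u_a^*v_b$. Its row loads are $(S_t'-(d_{a,t}/d_a)S_{a,t})u_a$. The matrix in parentheses is $\widetilde O(\varepsilon)$ and independent of $U$. By (14) and symmetry, this term has $s=\widetilde O(\varepsilon)$.
- The term containing $\Theta_{\mathbf k}$ has row loads $S_t'\Theta_{\mathbf k}^*u_a$ and column loads $S_{t'}\Theta_{\mathbf k}v_b$. By (16), it has $s\le C\|\Theta_{\mathbf k}\|$.

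Summed over all blocks, the terms with $|\mathbf k|>h/2-2$ form a matrix with $s\le C2^{-h}$. Every other term is $\mathcal C$-adapted for some set $\mathcal C$ of size $h/2$. Assign each term to one such set by a fixed rule, and sum the terms assigned to the same set. This gives at most $2^h\le(4n)^8$ adapted matrices, whose seminorms sum to $\widetilde O(\varepsilon)$.

Apply (18) to each of them. The remaining error has $s\le Cn^{-4}$, and (19) removes it at cost $w=\widetilde O(1/n)$. Since $d\le n$, this cost is $\widetilde O(\varepsilon)$. We obtain $g$ supported on $G$ with

$$s(y^\star-y^0-g)=0,\qquad w(g)=\widetilde O(\varepsilon).$$

Take $y=y^0+g$. Its normalization $Y$ satisfies $\mathcal P_TY=\operatorname{sgn}Z$. Since $\widetilde U\widetilde V^*\in T$, (15) gives

$$\|\mathcal P_{T^\perp}Y\|\le1-\gamma+\widetilde O(\varepsilon)\le1-\gamma/2 .$$

Finally, (16) gives $\|y^0\|_F^2=\widetilde O(rm)$, so $\|y\|_F^2=\widetilde O(rm)$. ∎

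## Appendix D. Proof of Theorem 3

Let $Z=\mathcal D(X_0)$ and $E=\operatorname{sgn}Z$. Let $\Pi$ project onto the row frequencies with $\cos(2\pi a/n)\le0$. Its rank is at least $n/3$. The column space of $Z$ is uniformly distributed. Concentration on the sphere, applied to each vector of a uniform orthonormal frame, gives $\|\Pi E\|_F^2\ge r/4$ with probability at least $1-re^{-cn}$.

Put $H=\mathcal D^{-1}(\Pi E)$. The response is at least two on these frequencies, so $\|H\|_F\le\|\Pi E\|_F$. Since $\Pi E\in T$, the directional derivative of the NN at $Z$ along $-\Pi E$ is $-\|\Pi E\|_F^2$.

We now interpolate the observed entries of $H$ at small cost. For $x\in\Omega$, let $\ell_x$ be the $\ell_\infty$ distance on the torus to the nearest other sample, capped at $n/2$. Fix a smooth function $\varphi$ supported in $[-1/4,1/4]^2$ with $\varphi(0)=1$. Define

$$\varphi_x(z)=\varphi((z-x)/\ell_x),\qquad H'=\sum_{x\in\Omega}H_x\varphi_x .$$

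The bumps have disjoint supports, so $\mathcal P_\Omega H'=\mathcal P_\Omega H$.

Each $\mathcal D\varphi_x$ has $O(\ell_x^2)$ nonzero entries, each of size $O(\ell_x^{-2})$. A grid point lies in at most five of these supports. Hence

$$\|\mathcal DH'\|_F^2\le C\sum_{x\in\Omega}|H_x|^2\ell_x^{-2}.$$

Moreover,

$$\mathbb E\bigl[\mathbf 1_{x\in\Omega}\,\ell_x^{-2}\bigr]\le p\Bigl(4n^{-2}+p\sum_{z\ne x}\|z-x\|_\infty^{-2}\Bigr)\le C(n^{-2}+p^2\log n).$$

Condition on $X_0$. Markov's inequality and $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$ show that, with probability at least $0.95$,

$$\|\mathcal DH'\|_*\le C\sqrt{n^{-1}+p^2n\log n}\;\|\Pi E\|_F .$$

For small $c$ and large $n$, the right side is less than $\frac{\sqrt r}2\|\Pi E\|_F\le\|\Pi E\|_F^2$. Thus $H'-H$ vanishes on $\Omega$ and is a strict descent direction for $\|\mathcal D(\cdot)\|_*$ at $X_0$. ∎
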